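# Near-Quadratic Oracle Calls for the Volume Radius: Polytopes by Membership, Convex Bodies by Ray Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The volume radius of a convex body $K\subseteq\mathbb R^n$ is $\operatorname{Vol}(K)^{1/n}$. We consider polytopes with at most $m$ facets given by a membership oracle, and arbitrary convex bodies given by an exact ray oracle. The body lies between known balls of radii $r$ and $R$, and need be neither symmetric nor rounded. Below, $O^*$ hides powers of $1/\varepsilon$ and of $\log(mnR/r)$. We prove three results.

1. In both models, $O^*(n^2)$ queries approximate the volume radius within a factor $1\pm\varepsilon$ (Section 6). The known route, through isotropic rounding, is cubic.
2. In both models, $O^*(n^2)$ queries give coordinates in which all but $\varepsilon n$ covariance eigenvalues are within a factor $O^*(1)$ of one (Sections 4 and 5). The algorithm draws no samples from $K$.
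3. For polytopes the first bound is optimal up to logarithms: at $\varepsilon=1/10$, $\Omega(n^2/\log^4n)$ membership queries are necessary (Section A).

The cubic bound for constant-factor volume estimation is not improved. For general convex bodies with only a membership oracle, the quadratic bound remains open.

## Contents

1. Introduction
2. Preliminaries
3. Overview
4. Symmetric Bodies: Stretching Along Curvature
5. General Bodies: Recentering
6. The Volume Radius by Projections

A. Proof of the Lower Bound

## 1 Introduction

Randomness is known to be necessary for volume computation because of a very coarse problem. A deterministic algorithm with polynomially many membership queries cannot approximate even the *volume radius* $\operatorname{Vol}(K)^{1/n}$ within a factor $o(\sqrt{n/\log n})$ [BF87]. Randomized algorithms approximate the volume itself in polynomial time [DFK91]. They first round the body, and then anneal inside it.

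Both steps now take $\widetilde O(n^3)$ membership queries. The manuscript [Ano26] reached this bound for rounding symmetric bodies, and $\widetilde O(n^{13/4})$ in general. Liu, Peng, Stepin and Tang [LPST26] then obtained $\widetilde O(n^3)$ for all bodies. They also proved that isotropic rounding needs $\widetilde\Omega(n^3)$ queries, already for polytopes with polynomially many facets.

That lower bound concerns fine information, namely the centroid to constant accuracy. It leaves open the cost of the coarse task for which rounding was introduced: learning the shape and size of a body that is only known to lie between two balls. This task does not require sampling, so the cubic barrier for sampling-based methods described in [Ano26, Section 3.2] need not apply to it. We show that for polytopes it costs the same as linear optimization.

Assume $rB_2^n\subseteq K\subseteq RB_2^n$ with $r,R$ known. We use two access models.

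- **Model P.** $K$ is a polytope with at most $m$ facets. The algorithm knows $m$ and has a membership oracle.
- **Model R.** $K$ is any convex body. Given $x\in\operatorname{int}K$ and $v\neq0$, the oracle returns the real number $\max\{s:x+sv\in K\}$ exactly. In this model we put $m=1$.

For $\varepsilon\in(0,1/2)$ write
$$\ell=\log\frac{3mnR}{r\varepsilon}.$$

The first theorem estimates the volume radius.

**Theorem 1.** *In Model P and in Model R, the algorithm* VOLUMERADIUS *(Figure 4) makes $n^2(\ell/\varepsilon)^{O(1)}$ queries. With probability at least $3/4$ it returns a number within a factor $1\pm\varepsilon$ of $\operatorname{Vol}(K)^{1/n}$.*

The second theorem gives the rounding behind it.

**Theorem 2.** *In Model P and in Model R, the algorithm* COARSEROUND *(Figure 3) makes $n^2(\ell/\varepsilon)^{O(1)}$ queries. With probability at least $9/10$ it returns a point $z$ and an invertible matrix $A$ for which $K'=A^{-1}(K-z)$ satisfies the following.*

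1. *The set $K'\cap(-K')$ has standard Gaussian measure at least $1/2$, and $K'\subseteq e^{O(\ell)}B_2^n$.*
2. *For an explicit $\lambda=(\ell/\varepsilon)^{O(1)}$, the covariance matrix of $K'$ has at most $\varepsilon n$ eigenvalues above $\lambda$, and at most $\varepsilon n$ below $1/\lambda$.*

The third theorem shows that the exponent in Theorem 1 is optimal in Model P.

**Theorem 3.** *Suppose an algorithm approximates the volume radius within $1\pm\frac1{10}$, with probability at least $2/3$, on all polytopes with at most $2n$ facets and $R/r=n^{O(1)}$. Then it makes $\Omega(n^2/\log^4n)$ membership queries in expectation on some such polytope.*

### 1.1 Volume Estimation and Rounding

Cousins and Vempala estimate the volume of a well-rounded body with $\widetilde O(n^3)$ queries [CV18]. The cost of rounding fell from $\widetilde O(n^{7/2})$ [JLLV26] to $\widetilde O(n^{13/4})$ [Ano26] and then $\widetilde O(n^3)$ [LPST26]. These rounding algorithms are no cheaper when only the volume radius is wanted. The cold-start sampling bound of Kook and Vempala quoted in [LPST26] is $\widetilde O(n^{5/2})$ for a single sample, which also exceeds our bound.

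Nearly quadratic lower bounds are known for constant-factor volume estimation [RV08], and for optimization and sampling [Vem26]. Theorem 3 is a reduction from the optimization bound. On the algorithmic side we use the $\widetilde O(n^2)$ optimizer of Lee, Sidford and Vempala [LSV18].

The closest earlier work on volume approximation within $(1+\varepsilon)^n$ is by Dadush and Vempala [DV13]. Their algorithm is deterministic and takes exponential time.

### 1.2 Geometric and Analytic Tools

The position in Theorem 2 is a relative of Milman's $M$-position [Mil86] and of the $\ell$-position [FT79, Pis89]. Both were used algorithmically in [DV13]. For nonsymmetric bodies we use the mean-gauge estimate of Bizeul and Klartag [BK25].

Several other ingredients are borrowed. The symmetric pieces of $K$ are Macbeath regions [Mac52]. The lifted body of Section 6 is Schneider's higher-order difference body [Sch70]. Stretching along observed gradients goes back to Shor's space dilation [Sho70]. Choosing a random scale at which a function looks simple is the usual device of quantitative differentiation [Dor85]. Projected Langevin dynamics was analyzed in [BEL18], and our analysis follows the variational method of [DMM19, SR20].

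## 2 Preliminaries

**General notation.** We scale so that $r=1$. We assume $n\ge2$, since binary search handles $n=1$. The letters $c,C$ denote positive universal constants, and $O^*$ hides factors $(\ell/\varepsilon)^{O(1)}$. The tolerances $\delta,\kappa$ below are always of size $(\varepsilon/\ell)^{O(1)}$, so their logarithms are $O(\ell)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_K$ for the gauge of $K$, and $h_K$ for its support function. The letters $g,g',g_i$ denote independent standard Gaussian vectors, and $\gamma$ is their law and density. The Gaussian width is $w(K)=\mathbb E h_K(g)$. Only queries are counted, and arithmetic is exact. One ray query from the origin answers one membership query.

### 2.1 Probability

We use the following standard Gaussian facts; see [Pis89].

**Fact 2.1.**

1. *If $F$ is $b$-Lipschitz, then $\mathbb P(F(g)>\mathbb EF+s)\le e^{-s^2/2b^2}$.*
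2. *A norm $f$ with $\mu=\mathbb Ef(g)$ is $\sqrt{\pi/2}\,\mu$-Lipschitz. Hence $\mathbb P(f(g)>a\mu)\le e^{-a^2/4\pi}$ for $a\geq2$. Also $\mathbb P(f(g)\le s)\geq1/2$ implies $\mu<3s$.*
3. *If $AA^\top\preceq BB^\top$ and $F$ is convex, then $\mathbb EF(Ag)\le\mathbb EF(Bg)$. In particular $w(MK)\le\|M\|_{\rm op}\,w(K)$.*
4. *If $L=-L$, then $\gamma(L+x)\ge e^{-|x|^2/2}\gamma(L)$.*
5. *For smooth $F:\mathbb R^n\to\mathbb R^n$, $\mathbb E|F(g)-\mathbb EF|\le\frac\pi2\mathbb E\|DF(g)\|_F$.*

### 2.2 Convex Geometry

For $z\in K$ let $L_z=(K-z)\cap(z-K)$. This set is symmetric, and convexity gives $L_{(y+z)/2}\supseteq\frac12L_y+\frac12L_z$.

The next two facts supply Gaussian distributions that fit inside a body.

**Fact 2.2** ([FT79, Pis89]). *Every symmetric convex body $L$ has an invertible $B$ with $\mathbb E\|Bg\|_L\le1$ and $w(B^{-1}L)\le Cn\log(2n)$.*

**Fact 2.3** ([BK25], weakened). *If $K$ has centroid $c_K$ and covariance $\Sigma$, then $\mathbb E\|\Sigma^{1/2}g\|_{K-c_K}\le C\log^2(2n)$. The same bound, with $2C$, therefore holds for the gauge of $L_{c_K}$.*

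### 2.3 Optimization and Heat Flow

**Fact 2.4** ([LSV18]). *Let a convex body in $\mathbb R^d$ have a membership oracle and lie between known concentric balls with ratio of radii $\varrho$. Let $F$ be an explicit convex function on $\mathbb R^d$. With $d^2\log(d\varrho/\eta\beta)^{O(1)}$ queries and probability $1-\beta$, one finds a point of the body that minimizes $F$ up to $\eta$ times the oscillation of $F$ on the doubled outer ball.*

This form follows from the main theorem of [LSV18] by contracting the output slightly toward the center and repeating.

Write $\mathcal H(\rho)=\int\rho\log\rho$, and $W_2$ for the quadratic Wasserstein distance.

**Fact 2.5** ([AGS08, DMM19]). *Let $\rho,\pi$ have finite second moments, let $\mathcal H(\pi)<\infty$, and let $\rho'=\rho*N(0,2hI)$. Then*
$$W_2^2(\rho',\pi)\le W_2^2(\rho,\pi)+2h\,[\mathcal H(\pi)-\mathcal H(\rho')].$$

## 3 Overview

### 3.1 Symmetric Bodies

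Let $f$ be the norm of a symmetric body that is too small to contain a typical Gaussian point. We want to stretch its thin directions and leave its long directions alone.

The mean Hessian $\mathbb E\nabla^2f(g)$ tells the two kinds apart. Its trace is $\mathbb Ef(g)$, which is large. Its pairing with a matrix $S$ is at most $\mathbb Ef(Sg)$, which is small whenever $Sg$ fits inside the body. We do not estimate this matrix. We extract one useful direction from it per $O^*(n)$ queries, and $O^*(n)$ directions suffice.

For polytopes, a facet normal is such a direction. For general norms it need not be, and the Hessian is only a measure. We therefore sample a point from the trace of this measure and zoom in to a random scale. The normalized Hessian is a bounded martingale across scales, so at most scales it is nearly constant. There, gradient differences act as matrix-vector products.

### 3.2 General Bodies

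A convex program in $O^*(n)$ variables finds a center $z$ whose region $L_z$ is long in many directions. We round $L_z$ and mix the result into the current coordinates. A determinant argument bounds the number of rounds by $O^*(1)$.

### 3.3 The Volume Radius

Even after rounding, the mass of $K$ can be far from the known center. We remove this difficulty by taking $k$ copies of $K$ and factoring out their common translation. The quotient has nearly the same volume radius, and projecting onto it is one convex program. Since it contains half of the Gaussian measure, projected Langevin dynamics can use step size $1/O^*(1)$. So $O^*(1)$ projections finish the computation.

## 4 Symmetric Bodies: Stretching Along Curvature

In this section $L=L_z$ for some $z$, and $\frac14B_2^n\subseteq L\subseteq RB_2^n$. In Model P it has at most $2m$ facets, and two queries decide membership in it. In Model R, two queries evaluate its norm exactly.

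Let $f(x)=\|T^{-1}x\|_L$ for a known matrix $T$. Assume that $f$ is $G$-Lipschitz for a known $1\le G\le e^{O(\ell)}$, and put $\mu=\mathbb Ef(g)$. For $S\succeq0$ let $\Phi_S=S^2(I+S^2)^{-1}$. This matrix is at most each of $I$, $S$ and $S^2$.

**Definition 4.1.** A *$\delta$-probe* for $f$ is a random matrix $0\preceq U\preceq I$ with two properties. First, $\mathbb E\operatorname{Tr}U\ge c_0$ for a universal constant $c_0>0$. Second,
$$\mathbb E\operatorname{Tr}(U\Phi_S)\le\delta\qquad\text{for every }S\succeq0\text{ with }\mathbb Ef(Sg)\le1 .$$

The next lemma is the main step of the section.

**Lemma 4.2.** *There is $\Lambda=O^*(1)$ such that, whenever $\mu\ge\Lambda$, a $\delta$-probe can be generated with $O^*(n)$ expected queries, in either model.*

Both constructions use the difference gradient $\nabla_\eta f(y)$, with coordinates $(f(y+\eta e_j)-f(y))/\eta$. By convexity, its error in coordinate $j$ lies between $0$ and $\partial_jf(y+\eta e_j)-\partial_jf(y)$. Let $y\sim N(y_0,sI)$. Shifting $y$ by $\eta e_j$ changes its law by at most $\eta/(2\sqrt s)$ in total variation, so
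$$\mathbb E|\nabla_\eta f(y)-\nabla f(y)|\le nG\eta/\sqrt s.\tag{4.1}$$

### 4.1 Probes for Polytopes

*Proof of Lemma 4.2 in Model P.* Write $f=\max_{i\le2m}\langle a_i,\cdot\rangle$. Draw $g$ and let $a=\nabla f(g)$. By (4.1) and binary search, $O(n\ell)$ expected queries give $\hat a$ with $\mathbb E|\hat a-a|\le1$. Put $U=\hat a\hat a^\top/|\hat a|^2$ if $|\hat a|\ge3/\delta$, and $U=0$ otherwise.

If $\mathbb Ef(Sg)\le1$, then $|Sa_i|=\sqrt{\pi/2}\,\mathbb E|\langle a_i,Sg\rangle|\le2$ for every $i$. Hence
$$\operatorname{Tr}(U\Phi_S)\le\tfrac\delta3|\Phi_S^{1/2}\hat a|\le\tfrac\delta3\,(2+|\hat a-a|),$$
which has expectation at most $\delta$.

Consider three events:

- $f(g)\ge\mu/3$, which has probability at least $1/2$;
- $\langle a_i,g\rangle\le|a_i|\sqrt{2\log(16m)}$ for all $i$, which has probability at least $7/8$;
- $|\hat a-a|\le8$, which has probability at least $7/8$.

They hold together with probability at least $1/4$. In that case $|\hat a|\ge\mu/(3\sqrt{2\log(16m)})-8\geq3/\delta$, provided $\Lambda=C\sqrt\ell/\delta$. So $\mathbb E\operatorname{Tr}U\geq1/4$. $\square$

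### 4.2 Measuring the Hessian with Ray Queries

Assume $\mu\geq1$. The distributional Hessian $\mathsf H$ of $f$ is a measure with values in the positive semidefinite matrices. Integration by parts gives $\int\gamma\,d\mathsf H=\mathbb E[\nabla f(g)g^\top]$, and this matrix has trace $\mu$ by homogeneity. Thus $Q=\gamma\cdot\operatorname{Tr}\mathsf H/\mu$ is a probability measure. Let $N=d\mathsf H/d\operatorname{Tr}\mathsf H$, which is positive semidefinite with trace one.

If $X\sim Q$ and $\mathbb Ef(Sg)\le1$, then
$$\mathbb E\operatorname{Tr}(N(X)\Phi_S)\le\mathbb E\operatorname{Tr}(N(X)S)=\frac{\mathbb E\langle\nabla f(g),Sg\rangle}\mu\le\frac1\mu.\tag{4.2}$$

For $0<s<1$, let $F_s(x)$ and $H_s(x)$ be the averages of $\nabla f$ and $\mathsf H$ against the density of $N(\sqrt{1-s}\,x,sI)$. Then $DF_s=\sqrt{1-s}\,H_s$. Put $h_s=\operatorname{Tr}H_s>0$ and $N_s=H_s/h_s$.

Let $X_s$ be the Ornstein–Uhlenbeck process started at $X\sim Q$, parametrized so that $X_s$ has the law of $\sqrt{1-s}\,X+\sqrt s\,g$. By reversibility, $X_s$ has density $h_s\gamma/\mu$, and $N_s(X_s)=\mathbb E[N(X)\mid X_s]$. This is a martingale as $s$ decreases, with Frobenius norm at most one. So for $s_0>s_1>\dots>s_J$,
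$$\sum_{j=1}^J\mathbb E\|N_{s_j}(X_{s_j})-N_{s_{j-1}}(X_{s_{j-1}})\|_F^2\le1.\tag{4.3}$$

We take $s_j=\xi^{4(j+1)}$, where $\xi=e^{-C\ell}$ with $C$ large. The number $J=O^*(n)$ is fixed in Figure 1.

The next lemma shows that $X_s$ can be sampled.

**Lemma 4.3.** *For $s=s_j$, $O(J\ell+\ell^2)$ evaluations of $f$ produce a point within total variation distance $O(\xi)$ of $X_s$. Moreover $\mathbb E|X_s|^4=O(n^2)$.*

*Proof.* Let $\psi(\tau)=f(g+\tau g')$. Let $\eta\in[s/2,s]$ be a power of $1/2$. For $1\le i\le1/\eta$ put
$$w_i=\frac{\psi((i+1)\eta)-2\psi(i\eta)+\psi((i-1)\eta)}{\eta}=\int\omega_i\,d\psi''\ \geq0,$$
where $\omega_i$ is the hat function of height one on $[(i-1)\eta,(i+1)\eta]$. Partial sums of the $w_i$ telescope, so each costs four evaluations. The total $W$ is at most $2f(g')$.

Consider the measure $\gamma(dg)\gamma(dg')\,\omega(\tau)\psi''(d\tau)$, where $\omega=\sum_i\omega_i$. Define
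$$X=\frac{g+\tau g'}{\sqrt{1+\tau^2}},\qquad X'=\frac{g'-\tau g}{\sqrt{1+\tau^2}}.$$
For fixed $\tau$, these are independent standard Gaussians under $\gamma\otimes\gamma$. If $f$ is smooth away from the origin, homogeneity gives $\nabla^2f(X)X=0$ and
$$\psi''(\tau)=(1+\tau^2)^{-3/2}\,X'^\top\nabla^2f(X)X'.$$
Averaging over $X'$ shows that the image of our measure under $X$ is $\mu\int\omega(\tau)(1+\tau^2)^{-3/2}d\tau$ times $Q$. Both sides are weakly continuous under locally uniform convergence of norms, so this holds for every norm. In particular $\mathbb EW\ge c\mu$. Since $\mathbb EW^2\le C\mu^2$, Cauchy–Schwarz gives $\mathbb E(|g|+|g'|)^4=O(n^2)$ under the normalized measure. This proves the moment bound.

To sample, first estimate $\mu$ within a factor two by an average $\hat\mu$ of $O(\ell)$ values. Then accept a pair $(g,g')$ with probability $\min(1,W/(C\ell\hat\mu))$, allowing $O(\ell^2)$ trials. By Fact 2.1, the accepted pair is within total variation distance $O(\xi)$ of the $W$-weighted law.

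Next choose $i$ with probability $w_i/W$, by bisection with $O(J\ell)$ evaluations. Use $i\eta$ in place of $\tau$. This moves $X$ by at most $\eta(|g|+|g'|)$. After the noise $\sqrt s\,g''$ is added, the resulting error in total variation is $O(\eta\sqrt{n/s})=O(\xi)$. $\square$

A *measurement* at the point $x$ and scale $s$ is the following experiment. It costs $2(n+1)$ evaluations.

1. Put $\alpha=\sqrt s/\xi$. Draw $v\sim\gamma$, and draw $u$ uniformly from $[0,\alpha]$. Consider the arc $x(\theta)=x\cos\theta+v\sin\theta$ for $\theta\in[-u,\alpha-u]$.
2. At each endpoint $y$ of the arc, compute $\nabla_\eta f(\sqrt{1-s}\,y+\sqrt s\,g)$, with $\eta=s/G$ and a fresh $g$.
3. Let $p$ be the vector at the right endpoint minus the vector at the left endpoint.

The next lemma says that a measurement is a matrix-vector product, up to an unknown scalar.

**Lemma 4.4.** *Let $j$ be uniform in $\{1,\dots,J\}$, and put $s=s_j$ and $t=s_{j-1}$. Let $\mathbf N=N_t(X_t)$. A measurement at $x=X_s$ satisfies $p=\omega(\mathbf Nv+e)$, where $\omega>0$ is a scalar and*
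$$\mathbb E|e|\le2J^{-1/2},\qquad\mathbb E|\langle e,v\rangle|\le2J^{-1/2}.$$

*Proof.* Put $\omega=\sqrt{1-s}\int h_s(x(\theta))\,d\theta$, with the integral over the arc. Let $\nu$ be the probability measure on the arc with density proportional to $h_s(x(\theta))$. The difference of $F_s$ at the two endpoints equals
$$\omega\int N_s(x(\theta))\,\dot x(\theta)\,\nu(d\theta).$$

Let $(x_0,v_0)$ be the position and velocity at the left endpoint. Rotations preserve $\gamma\otimes\gamma$. So $(x_0,v_0,u)$ has density
$$h_s(x_0\cos u+v_0\sin u)\,\gamma(x_0)\gamma(v_0)/(\alpha\mu).$$
This has two consequences.

(a) The pair $(x_0,v_0)$ has density $\omega/(\sqrt{1-s}\,\alpha\mu)$ with respect to $\gamma\otimes\gamma$.

(b) Given the arc, the location of $x$ on it has law $\nu$. Hence, for a fresh $\theta\sim\nu$, the pair $(x',v')=(x(\theta),\dot x(\theta))$ has the same law as $(x,v)$.

Write $e=e_1+e_2$. Here $e_1=\int(N_s(x')v'-\mathbf Nv)\,d\nu$, and $\omega e_2$ is the error made in the two values of $F_s$.

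*The term $e_1$.* Both $|x'-x|$ and $|v'-v|$ are at most $\alpha(|x|+|v|)$. Given $x$, the point $X_t$ is Gaussian with variance at least $t/2$. Let $X_t'$ be obtained from $x'$ by the same transition. Since $\alpha/\sqrt t=\xi$, we can couple so that $X_t'=X_t$, except with conditional probability at most $\xi(|x|+|v|)$.

Put $\Delta=N_s(x')-N_t(X_t')$. By (b), $v'$ is a standard Gaussian independent of $\Delta$. By (4.3), $\mathbb E\|\Delta\|_F\le J^{-1/2}$. Since $\operatorname{Tr}\Delta=0$,
$$\mathbb E|e_1|\le\mathbb E|\Delta v'|+O(n\xi)\le J^{-1/2}+O(n\xi),$$
$$\mathbb E|\langle e_1,v\rangle|\le\mathbb E|v'^\top\Delta v'|+O(n^{3/2}\xi)\le\sqrt2\,J^{-1/2}+O(n^{3/2}\xi).$$

*The term $e_2$.* Apply Fact 2.1(5) to smoothings of $\nabla f$, bounding the Frobenius norm of the Hessian by its trace. Together with (4.1), this bounds the expected error at an endpoint $y$ by $\frac\pi2\sqrt s\,h_s(y)+n\sqrt s$.

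We divide by $\omega$ and use (a), so that $\omega$ cancels. Since $\int h_s\,d\gamma=\mu\ge1$, we get $\mathbb E|e_2|=O(n\sqrt s/\alpha)=O(n\xi)$. The quantity $|x(\theta)|^2+|\dot x(\theta)|^2$ is constant along the arc and bounds $|v|^2$. So the same computation gives $\mathbb E|e_2||v|=O(n^{3/2}\xi)$.

All terms containing $\xi$ are negligible by our choice of $\xi$. $\square$

### 4.3 Probes from Measurements

The effective rank of $\mathbf N$ is unknown. We guess it, giving the guess $q$ probability about $1/q$.

> **RAYPROBE**$(f,\delta)$
>
> Parameters: $b=\log_2(2n)$, $\ \zeta=(c\delta/b)^2$, $\ J=\lceil nb^2\zeta^{-5}\rceil$.
>
> 1. Choose $j$ uniformly in $\{1,\dots,J\}$. Sample $x$ at scale $s_j$ by Lemma 4.3.
> 2. Choose a power of two $q\le n$ with probability proportional to $1/q$. Put $\tau^2=1/(qb^2)$.
> 3. Make $q$ measurements $(v_i,p_i)$ at $x$, with fresh randomness. Put $z_i=p_i/\langle p_i,v_i\rangle$, or $z_i=0$ if the denominator vanishes.
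> 4. Return $U=\varphi(\sum_iz_iz_i^\top)$, where $\varphi(Y)=Y(Y+\tau^2I)^{-1}$.

*Figure 1: The probe in Model R.*

*Proof of Lemma 4.2 in Model R.* Each $q$ has probability between $1/(2q)$ and $1/q$. So $\mathbb Eq\le b$, and the expected cost is $O^*(n)$. We may assume that $x=X_s$ exactly, since this changes the expectations below by only $O(n\xi)$.

Call a measurement *good* if
$$|e|\le\frac{\zeta^2}{b\sqrt n},\qquad|\langle e,v\rangle|\le\zeta,\qquad v^\top\mathbf Nv\ge2\zeta .$$
A good measurement has $z=(\mathbf Nv+e)/\beta$, where $\zeta\le\beta\le v^\top\mathbf Nv+\zeta$ and $|e|\le\zeta^2\tau$.

Since $\operatorname{Tr}\mathbf N=1$, we have $\mathbb Ee^{-yv^\top\mathbf Nv}\le(2y)^{-1/2}$ for all $y>0$. Hence $\mathbb P(v^\top\mathbf Nv<2\zeta)\le C\sqrt\zeta$. By Lemma 4.4 and Markov's inequality, a measurement is therefore bad with probability at most $C\sqrt\zeta$.

*The trace of $U$.* By the Sherman–Morrison formula, $\operatorname{Tr}U=\sum_iy_i/(1+y_i)$, where
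$$y_i=z_i^\top\Big(\tau^2I+\sum_{k\ne i}z_kz_k^\top\Big)^{-1}z_i\ \ge\ |\Pi_iz_i|^2/\tau^2 .$$
Here $\Pi_i$ projects onto the orthogonal complement of the other $z_k$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf N$. Some dyadic block of indices $[q^*,2q^*)$ carries mass at least $1/b$. When $q=q^*$, Cauchy–Schwarz gives
$$\|\Pi_1\mathbf N\|_F^2\ge\sum_{i\ge q}\lambda_i^2\ge\tau^2 .$$

The vector $v_1$ is independent of $\mathbf N$ and $\Pi_1$. By the Paley–Zygmund inequality, $|\Pi_1\mathbf Nv_1|\ge\tau/2$ with probability at least $3/16$. Also $v_1^\top\mathbf Nv_1>16$ with probability at most $1/16$. So with probability at least $1/8-C\sqrt\zeta$, we have $y_1\ge68^{-2}$. By symmetry among the $q^*$ measurements, and since $q^*$ is chosen with probability at least $1/(2q^*)$, we get $\mathbb E\operatorname{Tr}U\ge c_0$.

*The pairing with $\Phi_S$.* Fix $q$. Let $P$ project onto the eigenvectors of $\mathbf N$ with eigenvalue at least $\zeta^3\tau^2$. Then
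$$P\preceq\mathbf N/(\zeta^3\tau^2),\qquad\|(I-P)\mathbf N\|_F^2\le\zeta^3\tau^2.$$

Let $Y$ be the sum of $z_iz_i^\top$ over the good measurements. Adding a rank-one term increases $\varphi$ by a positive semidefinite matrix of trace at most one. So each bad measurement adds at most one to $\operatorname{Tr}(U\Phi_S)$.

For every vector $u$,
$$u^\top\varphi(Y)u=\min_w\big(|u-w|^2+w^\top Yw/\tau^2\big).$$
Taking $w=(I-P)u$ gives $\varphi(Y)\preceq P+(I-P)Y(I-P)/\tau^2$. A good measurement satisfies
$$|(I-P)z|^2\le2\zeta^{-2}\big(|(I-P)\mathbf Nv|^2+\zeta^4\tau^2\big),$$
and the right side has mean at most $4\zeta\tau^2$. By (4.2),
$$\mathbb E[\operatorname{Tr}(U\Phi_S)\mid q]\le q\Big(\frac{b^2}{\zeta^3\mu}+4\zeta+C\sqrt\zeta\Big).$$
Averaging over $q$ gives at most $\delta$ once $\mu\ge\Lambda=2b^3/(\zeta^3\delta)$. $\square$

### 4.4 Algorithm and Complexity

> **SYMMETRICROUND**$(L,\kappa)$
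>
> 1. Put $\delta=c\kappa^2/\ell$ and $T=(\delta/R)I$. Let $\Lambda$ be given by Lemma 4.2.
> 2. For $f=\|T^{-1}\cdot\|_L$, average $O(\ell)$ values of $f(g)$, each computed within $\pm1/10$. If the average is at most $2\Lambda$, return $A=T^{-1}/(5\Lambda)$.
> 3. Otherwise draw a $\delta$-probe $U$, set $T\leftarrow(I+U)^{1/2}T$, and go to step 2.

*Figure 2: Rounding a symmetric body.*

The output is a Gaussian that fits inside $L$ and nearly dominates any given competitor.

**Proposition 4.5.** *There is $\Lambda_1=O^*(1)$ with the following property. Fix any $B$ with $\mathbb E\|Bg\|_L\le1$, not known to the algorithm. With probability at least $1-\kappa$,* SYMMETRICROUND *stops within $O^*(n^2)$ queries, and*

1. *$\mathbb E\|Ag\|_L\le1$;*
2. *at most $\kappa n$ singular values of $A^{-1}B$ exceed $\Lambda_1$.*

*Proof.* The norm $\|T^{-1}\|_{\rm op}$ never increases, so $G=4R/\delta$ is a valid Lipschitz bound throughout. Let $\sigma$ be the number of updates made before the algorithm stops or $\mu<\Lambda$ first holds. Put
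$$\Psi_j(B)=\log\det(I+T_jBB^\top T_j^\top).$$
Since $\mathbb E|Bg|\le R$, we have $\|B\|_{\rm op}\le\sqrt{\pi/2}\,R$. Hence $\Psi_0(B)\le2\delta^2n$.

Let $S=(T_jBB^\top T_j^\top)^{1/2}$. Then $\mathbb Ef(Sg)=\mathbb E\|Bg\|_L\le1$, and
$$\Psi_{j+1}(B)=\log\det(I+S^2+SUS)\le\Psi_j(B)+\operatorname{Tr}(U\Phi_S).$$
So for every $j$,
$$\mathbb E\Psi_{\sigma\wedge j}(B)\le2\delta^2n+\delta\,\mathbb E[\sigma\wedge j].\tag{4.4}$$

First apply this to $B_0=I/(4\sqrt n)$. Since $\log\det(I+U)\ge\frac12\operatorname{Tr}U$,
$$\mathbb E\Psi_{\sigma\wedge j}(B_0)\ge2\,\mathbb E\log|\det(T_{\sigma\wedge j}B_0)|\ge-O(n\ell)+\tfrac{c_0}2\,\mathbb E[\sigma\wedge j].$$
Comparing with (4.4) gives $\mathbb E\sigma=O(n\ell)$.

Now (4.4) for the given $B$ yields $\mathbb E\Psi_\sigma(B)=O(\delta n\ell)$. By Markov's inequality, the following hold with probability $1-\kappa/2$: the count $\sigma$ is $O(n\ell/\kappa)$, the cost up to time $\sigma$ is $O^*(n^2)$, and $\Psi_\sigma(B)\le\kappa n\log2$.

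By Fact 2.1, with probability $1-\kappa/2$ each of the first $O(n\ell/\kappa)$ tests stops when $\mu<\Lambda$ and continues when $\mu>5\Lambda$. The algorithm then stops at time $\sigma$ with $\mu\le5\Lambda$, which gives (1). Each singular value of $T_\sigma B$ above one contributes at least $\log2$ to $\Psi_\sigma(B)$. This gives (2) with $\Lambda_1=5\Lambda$. $\square$

From now on, every subroutine is aborted when it reaches its stated query bound.

## 5 General Bodies: Recentering

### 5.1 The Recentering Step

> **COARSEROUND**$(K,\varepsilon)$
>
> Parameters: $a=C\sqrt\ell$, $\ \kappa_0=\frac12(\varepsilon/32a)^2$, $\ J=\lceil C\ell/\kappa_0\rceil$, $\ \kappa=1/(20J)$, $\ k=\lceil Ca^2\ell/\varepsilon^2\rceil$, $\ \sigma=Ca\ell J\Lambda_1/\varepsilon$, $\ \rho=\sigma a\sqrt n$.
>
> Start with $z=0$ and $A=I/(a\sqrt n)$. Repeat $J$ times:
>
> 1. Draw $g_1,\dots,g_k$. Using Fact 2.4, maximize $\frac1k\sum_i\langle g_i,v_i\rangle$ within $\sigma\varepsilon n/4$, over all $(y,v_1,\dots,v_k)$ with $|v_i|\le\rho$ and $y\pm Av_i\in K$.
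> 2. Let $z'$ be a point of the grid $\frac1{2\sqrt n}\mathbb Z^n$ nearest to $y/2$.
> 3. Let $A'=$ SYMMETRICROUND$(L_{z'},\kappa)$ and $S=\frac1a(A^{-1}A'A'^\top A^{-\top})^{1/2}$.
> 4. Set $z\leftarrow(1-\frac1J)z+\frac1Jz'$ and $A\leftarrow A\big((1-\frac1J)I+\frac1JS\big)$.
>
> Return $(z,A)$.

*Figure 3: Rounding a general body.*

Choose the constant in $a$ so that any norm of a Gaussian vector exceeds $a$ times its mean with probability at most $p=1/(200Jk)$.

In step 2 we have $z'=(y+u)/2$ with $|u|\le1/2$. Therefore
$$\tfrac12L_y+\tfrac14B_2^n\subseteq L_{z'}\subseteq RB_2^n,\tag{5.1}$$
and Section 4 applies to $L_{z'}$.

The next lemma shows that a round makes progress whenever many directions are long.

**Lemma 5.1.** *Let $\lambda_0=(Ca\sigma\ell^2)^2$. Condition on the start of a round. With probability at least $1-1/(10J)$, both of the following hold.*

1. *$\mathbb P_g(z'+ASg\notin K)\le p$.*
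2. *If the covariance of $A^{-1}K$ has more than $\varepsilon n$ eigenvalues above $\lambda_0$, then $S$ has at least $\kappa_0n$ eigenvalues above $eJ$.*

*Proof.* The vector $ASg$ has the law of $A'g/a$. So (1) follows from Proposition 4.5(1).

For (2), let $P$ project onto the eigenvectors with eigenvalue above $\lambda_0$. By Facts 2.1(3) and 2.3,
$$\mathbb E\|\sigma APg\|_{L_{c_K}}\le1/a .$$
Thus the choice $y=c_K$, $v_i=\sigma Pg_i$ is feasible, except with probability $2kp$. Its value is at least $\sigma\varepsilon n/2$, except with probability $e^{-ck}$. So the computed solution has value at least $\sigma\varepsilon n/4$.

Put $L'=A^{-1}L_{z'}$. By (5.1), the computed vectors satisfy $v_i/2\in L'\cap\rho B_2^n$. Hence
$$\frac1k\sum_ih_{L'\cap\rho B_2^n}(g_i)\ge\sigma\varepsilon n/8.$$
For a fixed grid point $z'$, the left side is a $(\rho/\sqrt k)$-Lipschitz function of $(g_1,\dots,g_k)$. There are $e^{O(n\ell)}$ grid points in $K$. By a union bound, for all of them it exceeds its mean by at most $C\rho\sqrt{n\ell/k}\le\sigma\varepsilon n/16$. With suitable constants, the failure probabilities so far total at most $1/(20J)$. We conclude that
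$$w(L'\cap\rho B_2^n)\ge\sigma\varepsilon n/16.$$

Let $B$ be given by Fact 2.2 for $L'$. Let $d$ be the number of its singular values above $\sigma_1=eaJ\Lambda_1$, and let $\Pi$ project onto the corresponding left singular vectors. By Fact 2.1(3),
$$w(L'\cap\rho B_2^n)\le\rho\sqrt d+w\big((I-\Pi)B\cdot B^{-1}L'\big)\le\rho\sqrt d+C\sigma_1n\log(2n).$$
The last term is at most $\sigma\varepsilon n/32$. Therefore $d\ge2\kappa_0n$.

Apply Proposition 4.5 with the competitor $AB$. At most $\kappa n\le\kappa_0n$ singular values of $A'^{-1}AB$ exceed $\Lambda_1$. Now $B=(A^{-1}A')(A'^{-1}AB)$. By Weyl's product inequality, at least $\kappa_0n$ singular values of $A^{-1}A'$ exceed $\sigma_1/\Lambda_1=eaJ$. This is (2). $\square$

### 5.2 Induction and Complexity

*Proof of Theorem 2.* With probability at least $9/10$, Lemma 5.1 holds in every round. Assume that it does.

*The Gaussian fits.* The new point $z+Ag$ is a convex combination of the old one and $z'+ASg$. By induction, $\mathbb P(z+Ag\notin K)\le(J+1)p\le1/4$ at all times. This gives $\gamma(K'\cap-K')\ge1/2$. It also gives $\|A\|_{\rm op}\le CR$ throughout.

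Each round multiplies $AA^\top$ by at least $(1-1/J)^2$ in the Loewner order. So the final matrix $AA^\top$ is at least $1/16$ of every earlier one. In particular $K'\subseteq e^{O(\ell)}B_2^n$.

*Large eigenvalues.* Suppose the hypothesis of Lemma 5.1(2) held in all $J$ rounds. Then $\log|\det A|$ would grow by at least $J\kappa_0n-2n$. But it can grow by only $O(n\ell)$, which contradicts the choice of $J$. So at the start of some round, at most $\varepsilon n$ eigenvalues exceed $\lambda_0$. At the end, at most $\varepsilon n$ eigenvalues exceed $\lambda=16\lambda_0$.

*Small eigenvalues.* Let $X$ be uniform on $K'$. Let $Y$ be an independent standard Gaussian conditioned to lie in $K'$. Put $\theta=\varepsilon/2$ and $Z=(1-\theta)X+\theta Y$. Since $Z\in K'$, its differential entropy satisfies $h(Z)\le h(X)$. Hence
$$I(Y;Z)=h(Z)-h((1-\theta)X)\le-n\log(1-\theta)\le\varepsilon n.$$

Let $P$ project onto the $d\geq1$ eigenvectors with eigenvalue below $1/\lambda$. The density of $PY$ is at most $2(2\pi)^{-d/2}$, and $h(PX)\le\frac d2\log(2\pi e/\lambda)$. Therefore
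$$I(Y;Z)\ge I(PY;PZ)\ge h(\theta PY)-h(PX)\ge\tfrac d2\log(\lambda\theta^2/e)-\log2\ \ge d .$$
So $d\le\varepsilon n$.

*Cost.* The program in step 1 has dimension $(k+1)n$. Its feasible set lies between known balls about the origin, with ratio of radii $e^{O(\ell)}$. One membership test for it costs $2k$ queries. So each of the $J=O^*(1)$ rounds costs $O^*(n^2)$ queries. $\square$

## 6 The Volume Radius by Projections

### 6.1 Removing the Center

For a convex body $K$ and an integer $k\ge2$, let $\Delta=\{(x,\dots,x)\}$ be the diagonal of $(\mathbb R^n)^k$. Let $P$ be the orthogonal projection onto $\Delta^\perp$. Define
$$D=P(K^k),\qquad d=(k-1)n,\qquad Z(t)=\int_De^{-t|v|^2/2}\,dv .$$

The next lemma compares $Z(t)$ with the volume of $K$. The center $y$ in it need not be known.

**Lemma 6.1.** *Let $X$ be uniform on $K$. For every $y\in\mathbb R^n$ and $t>0$,*
$$k^{-n/2}\big(\mathbb Ee^{-t|X-y|^2/2}\big)^k\ \le\ \frac{Z(t)}{\operatorname{Vol}(K)^{k-1}}\ \le\ (e\sqrt k)^n .$$

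*Proof.* Every fiber of $K^k$ parallel to $\Delta$ has volume at most $k^{n/2}\operatorname{Vol}(K)$. Also $|Px|^2\le\sum_i|x_i-y|^2$. Integrating $e^{-t|Px|^2/2}$ over $K^k$ gives the lower bound.

By convexity, $K^k\supseteq(1-\frac1k)K^k+\frac1k(\Delta\cap K^k)$. So over each point of $(1-\frac1k)D$, the fiber has volume at least $k^{-n/2}\operatorname{Vol}(K)$. Since $(1-\frac1k)^d\ge e^{-n}$ and $Z(t)\le\operatorname{Vol}(D)$, the upper bound follows. $\square$

### 6.2 Projected Langevin Dynamics with Long Steps

Let $\pi_t\propto e^{-t|v|^2/2}1_D$, and put $e(t)=t\,\mathbb E_{\pi_t}|v|^2$. If $0\in D$, then $t^{d/2}Z(t)$ is nondecreasing in $t$. Differentiating gives $e(t)\le d$.

In the next lemma, the error relative to $d$ does not grow with the dimension.

**Lemma 6.2.** *Suppose $D$ contains a symmetric convex set $L$ with $\gamma(L)\ge1/2$. Let $t,h\in(0,1]$. Set $x_0=0$ and*
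$$x_{j+1}=\Pi_D\Big(\frac{x_j+\sqrt{2h}\,g_j}{1+ht}\Big),\tag{6.1}$$
*where $\Pi_D$ is the Euclidean projection onto $D$. Then the law $\rho_j$ of $x_j$ satisfies*
$$t\,W_2^2(\rho_j,\pi_t)\le d(1+ht)^{-j}+3d\sqrt h+2 .$$

*Proof.* Let $V(x)=t|x|^2/2$ on $D$, and $V=+\infty$ elsewhere. Define
$$V_h(y)=\min_x\Big(V(x)+\frac{|x-y|^2}{2h}\Big),\qquad Z_h=\int e^{-V_h}.$$
The minimizer is $y^+=\Pi_D(y/(1+ht))$. Strong convexity gives, for all $x\in D$,
$$(1+ht)|y^+-x|^2\le|y-x|^2+2h\,[V(x)-V_h(y)].$$

Integrate this against an optimal coupling of $\rho'=\rho_j*N(0,2hI)$ and $\pi_t$, and add Fact 2.5. We have $\mathcal H(\pi_t)+\int V\,d\pi_t=-\log Z(t)$ and $\mathcal H(\rho')+\int V_h\,d\rho'\ge-\log Z_h$. Hence
$$(1+ht)\,W_2^2(\rho_{j+1},\pi_t)\le W_2^2(\rho_j,\pi_t)+2h\log\frac{Z_h}{Z(t)}.\tag{6.2}$$

It remains to bound $Z_h$. Put $u=y/(1+ht)$ and $h'=h/(1+ht)$. Completing the square gives
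$$V_h(y)=\frac{t(1+ht)|u|^2}2+\frac{\operatorname{dist}(u,D)^2}{2h'}.$$
Since $\Pi_D(u)+\sqrt{h'}L\subseteq(1+\sqrt h)D$, Fact 2.1(4) gives
$$e^{-\operatorname{dist}(u,D)^2/2h'}\le2\,\mathbb P\big(u+\sqrt{h'}g\in(1+\sqrt h)D\big).$$
The convolution of $e^{-t(1+ht)|u|^2/2}$ with $N(0,h'I)$ is $(1+ht)^{-d/2}e^{-t|x|^2/2}$. The change of variables from $y$ to $u$ contributes $(1+ht)^d$. Therefore
$$Z_h\le2(1+ht)^{d/2}\int_{(1+\sqrt h)D}e^{-t|x|^2/2}dx\le2(1+ht)^{d/2}(1+\sqrt h)^dZ(t).$$

So $2\log(Z_h/Z(t))\le2+3d\sqrt h$. Now iterate (6.2), starting from $tW_2^2(\rho_0,\pi_t)=e(t)\le d$. $\square$

### 6.3 Algorithm and Complexity

> **VOLUMERADIUS**$(K,\varepsilon)$
>
> Parameters: $\xi=c\varepsilon/\ell$, $\ k=\lceil\xi^{-2}\rceil+1$, $\ h=\xi^4$, $\ a=C\sqrt{\log k}$.
>
> 1. Let $(z,A)=$ COARSEROUND$(K,\xi)$, with eigenvalue bound $\lambda$. Put $K''=aA^{-1}(K-z)$. Form $D$ and $d$ from $K''$ as in Section 6.1.
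> 2. Put $t_i=(1+\xi)^{-i}$. Let $I$ be the least index with $t_I\le\xi^2/(a^2\lambda)$.
> 3. For $i=1,\dots,I$, run (6.1) with $t=t_i$ for $\lceil4\log(1/\xi)/(ht_i)\rceil$ steps. Call the result $x^{(i)}$.
> 4. Put $\widehat F=\frac d2\log(2\pi)+\frac\xi2\sum_{i=1}^It_i|x^{(i)}|^2$. Return $a^{-1}|\det A|^{1/n}\exp(\widehat F/d)$.

*Figure 4: Estimating the volume radius.*

*Proof of Theorem 1.* Condition on the success of COARSEROUND. By Fact 2.1(2), the set $L''=K''\cap(-K'')$ has Gaussian measure at least $1-1/(2k)$. So $P(L''^k)$ is a symmetric convex subset of $D$ with Gaussian measure at least $1/2$. Thus Lemma 6.2 applies, and
$$\big|\log Z(1)-\tfrac d2\log(2\pi)\big|\le\log2 .$$

*The endpoint.* Let $X$ be uniform on $K''$. Let $E$ be spanned by the covariance eigenvectors with eigenvalue above $a^2\lambda$, so that $\dim E\le\xi n$. With probability at least $1-\xi$, the component of $X-\mathbb EX$ in $E^\perp$ has squared length at most $a^2\lambda n/\xi$.

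The projection of $K''$ onto $E$ is covered by $e^{O(\xi\ell n)}$ unit cubes. One of them carries at least an $e^{-O(\xi\ell n)}$ share of this event. Let $y$ have the center of that cube as its component in $E$, and agree with $\mathbb EX$ in $E^\perp$. Then
$$\mathbb Ee^{-t_I|X-y|^2/2}\ge e^{-O(\xi\ell n)}.$$
By Lemma 6.1,
$$\Big|\frac1d\log Z(t_I)-\frac1n\log\operatorname{Vol}(K'')\Big|=O(\xi\ell).$$

*The quadrature.* The function $-2(\log Z)'(t)=e(t)/t$ is nonincreasing. Hence
$$\frac{\xi}{2(1+\xi)}\,e(t_i)\le\log\frac{Z(t_{i+1})}{Z(t_i)}\le\frac\xi2\,e(t_{i+1}).$$
Since $0\le e\le d$ and $\xi I=O(\ell)$, summing gives
$$\Big|\log\frac{Z(t_I)}{Z(1)}-\frac\xi2\sum_{i=1}^Ie(t_i)\Big|=O(\xi\ell d).$$

*The samples.* We have $d\ge\xi^{-2}$. So Lemma 6.2 couples $x^{(i)}$ with $v\sim\pi_{t_i}$ in such a way that $t_i\,\mathbb E|x^{(i)}-v|^2\le6\xi^2d$. The Brascamp–Lieb inequality gives $\operatorname{Var}(t_i|v|^2)\le4d$. Therefore
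$$\mathbb E\big|t_i|x^{(i)}|^2-e(t_i)\big|=O(\xi d).$$

Together these bounds give
$$\mathbb E\Big|\frac{\widehat F}d-\frac1n\log\operatorname{Vol}(K'')\Big|=O(\xi\ell).$$
For small $c$, Markov's inequality makes the error at most $\varepsilon/2$ with probability at least $9/10$.

*Cost.* To project $u$ onto $D$, minimize $|Px-u|^2$ over $x\in(K'')^k$ by Fact 2.4. The objective is strongly convex in $Px$. So $O^*(n^2)$ queries give the projection within $e^{-C\ell}$, except with probability $e^{-C\ell}$. The map in (6.1) is nonexpansive, so these errors only add up, and they are negligible. There are $O^*(1)$ projections in total. The overall failure probability is below $1/4$. $\square$

### 6.4 Remarks on the Oracle Models

The two models differ only in Lemma 4.2. Every other step works for all convex bodies with a membership oracle.

RAYPROBE evaluates the norm to $O^*(n)$ bits. Simulating this by binary search brings the total cost back to $O^*(n^3)$. So we do not obtain a quadratic membership bound for general convex bodies. A probe using $O^*(n)$ membership queries would give one.

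The $\varepsilon n$ exceptional directions in Theorem 2 are harmless for the volume radius, but they matter for sampling in total variation. We make no claim about that problem.

## A Proof of the Lower Bound

We use [Vem26, Theorem 1.1], whose hard instances are parallelepipeds $P$ with $B_2^d\subseteq P\subseteq Cd^{3/2}B_2^d$. Given a unit vector $u$, put $\mathrm{OPT}=\max_{x\in P}\langle u,x\rangle$. The theorem states that finding a number in $[\mathrm{OPT}/2,\mathrm{OPT}]$, with probability at least $2/3$, requires $\Omega(d^2/\log^2d)$ membership queries in expectation on some instance.

*Proof of Theorem 3.* Let $d=\lfloor cn/\log n\rfloor$ and $k=n-d$. Define
$$K=\big\{(x,y)\in P\times\mathbb R^k:\ \|y\|_\infty\le\langle u,x\rangle+\tfrac1{10}\big\}.$$
This polytope has at most $2n$ facets. It contains $\frac1{20}B_2^n$ and lies in a ball of radius $O(n^2)$. A membership query to $K$ costs one query to $P$.

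Put $M=\mathrm{OPT}+\frac1{10}$. Since $\mathrm{OPT}\geq1$, we have $\mathrm{OPT}\le M\le1.1\,\mathrm{OPT}$. Every fiber over a point of $P$ is empty or a cube of side at most $2M$. Hence
$$\operatorname{Vol}(K)\le\operatorname{Vol}(P)(2M)^k .$$

Let $x^*$ be a maximizer. The ball of radius $1/(10k)$ about $(1-1/k)x^*$ lies in $P$. Over this ball, every fiber has side at least $2M(1-1/k)$. Hence
$$\operatorname{Vol}(K)\ge\tfrac14(10k\sqrt d)^{-d}(2M)^k .$$

Together these give $\operatorname{Vol}(K)^{1/n}=2M\,e^{O(d\log n/n)}$. For small $c$, this is within a factor $1\pm0.01$ of $2M$.

So if $\hat v$ is within a factor $1\pm0.1$ of the volume radius, then $\hat v/2.5\in[0.7\,\mathrm{OPT},\mathrm{OPT}]$. Computing $\hat v$ therefore takes $\Omega(d^2/\log^2d)=\Omega(n^2/\log^4n)$ queries. $\square$
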